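\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{ass}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\Er}{\overline{\mathsf{H}}}
\newcommand{\hr}{\overline{h}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\XM}{X^{(M)}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{A Min-Cut Formula for the High-Resolution Information Loss in Decimating an Ergodic Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geiger and Kubin showed that an $M$-fold decimator loses at least the fraction $(M-1)/M$ of the information in a Gaussian process of finite differential entropy rate, for every anti-aliasing filter with finitely many pass-bands. We determine what the best filter achieves for every stationary ergodic input of finite variance. To first order in the logarithm of the resolution, the largest information rate at the output equals a minimum over spectral cuts of the input. One causal filter with a continuous frequency response, chosen for the input law, attains this value asymptotically. If an input sample has R\'enyi dimension $d>0$ and finite mutual information with its past, then the smallest relative loss, measured by information dimension rates, is $\max\{0,1-1/(Md)\}$. For an ergodic signal of finite variance in white Gaussian noise, the min-cut formula also gives the smallest relevant information loss among Nyquist-$M$ filters, up to $o(\ln\mathrm{SNR})$.
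\end{abstract}

\section{Introduction}
A decimator passes a process $X$ through a linear filter $H$ and keeps every $M$-th sample. Geiger and Kubin~\cite{GKu} asked how much information the filter can save. Their Theorem~1 says that the relative information loss rate is at least $(M-1)/M$, the value obtained without any filter. It assumes that $X$ is Gaussian with finite differential entropy rate and that $H$ has finitely many pass-band intervals. The non-Gaussian case is left open there. For a signal in noise, the same paper finds the best filter when the signal is Gaussian, and an upper bound on the loss when it is not.

Geiger and Koch~\cite{GKo} later defined the information dimension rate of a process. They computed it for Gaussian processes and showed that these maximize it for a given spectrum. This settles the decimation problem for Gaussian inputs, but for other inputs it only bounds the output dimension from above. Charusaie et al.\ studied the dimension of moving-average and ARMA processes with discrete-continuous excitation~\cite{CAR1,CAR2}. Optimal pre-sampling filters are known for Gaussian channels~\cite{CEG} and Gaussian sources~\cite{KGEW}. In analog compression, linear measurements at a rate above the information dimension suffice for memoryless discrete-continuous sources~\cite{WV} and for $\psi^*$-mixing sources~\cite{JP}; see~\cite{GS} for a converse. Those results use unstructured matrices. A decimator is much more constrained, since it combines each frequency only with its $M-1$ aliases.

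We solve the high-resolution problem for every stationary ergodic input of finite variance. No density, independence, mixing rate or linear model is assumed. Theorem~\ref{thm:main} shows that the constraint just mentioned is the only obstruction: it leads to a min-cut bound, and a suitable filter attains this bound to first order. Theorem~\ref{thm:closed} evaluates the bound when a sample has finite mutual information with its past. In this class, filtering is useless exactly when the samples have full dimension. Theorem~\ref{thm:closed} also gives the non-Gaussian extension proposed in~\cite{GKu}, with the loss defined through the rate of~\cite{GKo}. Both theorems are in Section~\ref{sec:relative}. Section~\ref{sec:relevant} treats a non-Gaussian signal in white Gaussian noise. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:discussion} lists what remains open.

The filter is built from long echoes, and the proof borrows several ideas. The form of the bound is modeled on Rado's theorem on independent transversals~\cite{Rado}. The alternative between entropy growth and saturation under addition is in the spirit of Hochman's inverse theorem~\cite{Hochman}, and like that theorem it uses the inequality of Kaimanovich and Vershik~\cite{KV} (see also~\cite{Madiman}). We further use a smooth variational principle~\cite{BP}, the energy increment argument known from Szemer\'edi's regularity lemma, and an iteration resembling the Wong sequences of~\cite{IKQS}.

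\section{Preliminaries and Notation}\label{sec:prelim}
Processes are indexed by $\mathbb{Z}$, take values in a Euclidean space, and are jointly stationary. Their power $P(A):=\E|A_0|^2$ is finite. We write $A_i^j=(A_i,\dots,A_j)$ and $A_{<0}=(A_t)_{t<0}$. Conditioning on a process $U$ means conditioning on all of its samples, and a shift-invariant $\sigma$-field may take its place. The letter $N$ denotes white Gaussian noise with identity covariance, independent of everything introduced before it. Entropy and differential entropy, in nats, are $\Ent$ and $h$, and their rates are $\Er$ and $\hr$. For a finite-alphabet process $Q$, recall that
\[
\Er(Q|U)=\Ent(Q_0|Q_{<0},U)=\Ent(Q_0|Q_{>0},U).
\]
We call $A$ a \emph{function of $Q$} if $A_0$ is measurable with respect to the whole process $Q$.

Put $\av{\phi}:=\frac1{2\pi}\int_{-\pi}^{\pi}\phi(\theta)\,d\theta$. A \emph{filter} is a bounded, $2\pi$-periodic Borel function $F$, possibly matrix-valued, with $F(-\theta)=\overline{F(\theta)}$. It acts through the spectral representation, and $\|F\|$ is the supremum of its operator norm. The unit delay is $D$. An \emph{attenuation} is a bounded, even, $2\pi$-periodic Borel function $u\ge0$.

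\begin{ass}\label{ass}
The process is real-valued, stationary and ergodic, and its power is at most one.
\end{ass}
The bound on the power is only a normalization. Fix $M\ge2$ and let $\XM_n:=(X_{nM},X_{nM-1},\dots,X_{nM-M+1})^T$. Scalar filters $H$ correspond to row filters $g=(g_0,\dots,g_{M-1})$, their polyphase vectors, through
\begin{equation}\label{eq:poly}
H(\theta)=\sum_{l=0}^{M-1}e^{-\jmath l\theta}g_l(M\theta),\qquad
|g(\theta)|^2=\frac1M\sum_{k=0}^{M-1}|H(\theta_k)|^2,\qquad \theta_k:=\frac{\theta-2\pi k}{M}.
\end{equation}
The decimator output $Y_n=(HX)_{nM}$ is then $Y=g\XM$.

\begin{definition}[Information Rate at Unit Resolution]
$R(A|U):=\hr(A+N|U)-\hr(N)$.
\end{definition}
The rates exist by subadditivity. We write $R(A)$ if $U$ is constant, and $R(A,B|U)$ for the stacked process $(A,B)$. Thus $R(e^\Lambda Y)$ is the information rate of $Y$ at resolution $e^{-\Lambda}$.

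\begin{lem}\label{lem:id}
Let $A$ be a function of a finite-alphabet process $Q$. Let $Z=Z'+N$, where $Z'$ is conditionally independent of $Q$ given $U$. Then
\[
\hr(A+Z|U)-\hr(Z|U)=\Er(Q|U)-\Er(Q|U,A+Z).
\]
\end{lem}
\begin{IEEEproof}See Appendix~\ref{app:id}.\end{IEEEproof}

\begin{lem}\label{lem:basic}
Let $A$ have $m$ components.
\begin{enumerate}
\item[(a)] $0\le R(A|U)\le R(A)\le\frac m2\ln(1+P(A)/m)$, and $R(A|U)\le\frac12\E|A_0-\E[A_0|U]|^2$.
\item[(b)] $R(A,B|U)=R(A|U)+R(B|U,A+N)\le R(A|U)+R(B|U)$.
\item[(c)] If $P(A-B)\le\varepsilon^2$ with $0<\varepsilon\le1$, then $|R(A|U)-R(B|U)|\le(m+1)\varepsilon$.
\item[(d)] If $\|F\|\le1$, then $R(FA|U)\le R(A|U)$.
\item[(e)] For $m=1$ and an attenuation $u$,
\[
R_u(A|U):=R(e^{-u}A|U)+\av{u}=\hr(A+e^uN|U)-\hr(N).
\]
This is nondecreasing in $u$, and $|R_u-R_v|\le\av{|u-v|}$. In particular, $R(cA|U)\le R(A|U)+\ln c$ for $c\ge1$.
\item[(f)] For $m=1$, $|R(A)-\Er(\lfloor A\rfloor)|$ is bounded by an absolute constant.
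\end{enumerate}
\end{lem}
\begin{IEEEproof}See Appendix~\ref{app:basic}.\end{IEEEproof}

\begin{lem}\label{lem:delay}
If $A$ and $B$ have the same number of components, then
\[
\liminf_{|T|\to\infty}R(A+D^TB)\ge\max\{R(A),R(B)\}.
\]
\end{lem}
\begin{IEEEproof}See Appendix~\ref{app:delay}.\end{IEEEproof}

The information dimension rate~\cite{GKo} of a scalar process is
\[
d(A):=\lim_{k\to\infty}\frac{\Er(\lfloor kA\rfloor)}{\ln k}=\lim_{\Lambda\to\infty}\frac{R(e^\Lambda A)}{\Lambda},
\]
where the equality comes from Lemma~\ref{lem:basic}. The upper and lower limits are $\overline d(A)$ and $\underline d(A)$. For an i.i.d.\ process, $d(A)$ is the R\'enyi dimension of one sample.

\begin{definition}[Relative Information Loss Rate]\label{def:loss}
If $d(X)>0$ and $d(Y)$ exist, then
\[
\overline l(\XM\to Y):=1-\frac{d(Y)}{M\,d(X)}.
\]
\end{definition}
In~\cite{GKu}, the loss is formed from dimensions of finite blocks, and its invariance under invertible systems is postulated. Block dimensions do not detect bandwidth~\cite{GKo}. We therefore use the rate above, and we need no such postulate.

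\section{Relative Information Loss: Ergodic Inputs}\label{sec:relative}
Suppose that the $M$ frequencies $\theta_0,\dots,\theta_{M-1}$, which the downsampler folds onto $\theta$, are all attenuated by $e^{-u(\theta)}$. This commutes with the decimator. The attenuated output carries no more information than the attenuated input, and undoing the attenuation adds at most $\av u$ nats per output sample. We regard $u$ as a cut, with the sum of these two terms as its value.

\begin{definition}[Min-Cut Bound]
For $\Lambda\ge0$, let
\[
\beta_X(\Lambda):=\inf_u\left\{R\big(e^{\Lambda-u}\XM\big)+\av u\right\},
\]
where $u$ ranges over all attenuations.
\end{definition}

\begin{thm}\label{thm:main}
Let $X$ satisfy Assumption~\ref{ass}.
\begin{enumerate}
\item[(a)] For every $\delta>0$ there is a constant $C(\delta,M)$, independent of $X$, such that for all $\Lambda\ge0$
\begin{equation}\label{eq:main}
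\beta_X(\Lambda)-\delta\Lambda-C(\delta,M)\le\sup_{\|g\|\le1}R\big(e^\Lambda g\XM\big)\le\beta_X(\Lambda).
\end{equation}
\item[(b)] For every scalar filter $H_0$ and every $\eta>0$ there is a causal filter $H_1$, with continuous frequency response and $\|H_1\|\le\eta$, such that the output for $H=H_0+H_1$ satisfies
\[
R(e^\Lambda Y)=\beta_X(\Lambda)+o(\Lambda)\qquad(\Lambda\to\infty).
\]
\end{enumerate}
\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:main}.\end{IEEEproof}

The filter in (b) depends on the law of $X$ but not on the resolution.

\begin{cor}\label{cor:dim}
Under Assumption~\ref{ass},
\[
\max_H\overline d(Y)=\limsup_{\Lambda\to\infty}\frac{\beta_X(\Lambda)}\Lambda,\qquad
\max_H\underline d(Y)=\liminf_{\Lambda\to\infty}\frac{\beta_X(\Lambda)}\Lambda,
\]
and one causal filter attains both maxima. If $d(X)>0$ and $b=\lim\beta_X(\Lambda)/\Lambda$ exist, then the smallest relative information loss rate is $1-b/(Md(X))$.
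\end{cor}
\begin{IEEEproof}
Scaling $H$ by a positive constant changes neither dimension. Hence~\eqref{eq:main} gives the upper bounds, and Theorem~\ref{thm:main}(b) with $H_0=0$ gives equality.
\end{IEEEproof}

The standing assumption of~\cite{GKu} is that the variance, $h(X_0)$ and $\hr(X)$ are finite. It implies that $I(X_0;X_{<0})=h(X_0)-\hr(X)$ is finite and that $X_0$ has R\'enyi dimension one. We now keep the first property and allow any positive dimension.

\begin{thm}\label{thm:closed}
Let $X$ be real and stationary with finite variance. Assume that $I(X_0;X_{<0})<\infty$ and that $X_0$ has R\'enyi dimension $d>0$.
\begin{enumerate}
\item[(a)] We have $d(X)=d$, and $\overline l(\XM\to Y)=(M-1)/M$ for $H=1$.
\item[(b)] If $X$ is ergodic, then
\[
\min_H\ \overline l(\XM\to Y)=\max\left\{0,\,1-\frac1{Md}\right\}.
\]
\item[(c)] If $d=1$, then every filter satisfies
\[
\overline l(\XM\to Y)=1-\frac{\av{\one_{\{g\ne0\}}}}{M}\ge\frac{M-1}M.
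\]
\end{enumerate}
\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:closed}.\end{IEEEproof}

Part (c) is the bound of~\cite[Thm.~1]{GKu} without Gaussianity and without a condition on the pass-bands. It is much easier than part (b), which shows that filtering strictly helps whenever $d<1$, even though no signal-plus-noise model is present.

\section{Relevant Information Loss: Ergodic Signal plus White Gaussian Noise}\label{sec:relevant}
Let $X=S+\sigma N$. Following~\cite{GKu}, the loss rate relevant to $S$ is the difference of mutual information rates
\[
\overline L(H):=\overline I(S^{(M)};\XM)-\overline I(S^{(M)};Y).
\]
We call $H$ a Nyquist-$M$ filter if $|g|\equiv1$ in~\eqref{eq:poly}. Up to scaling, this class contains the energy compaction filter, which is optimal for Gaussian $S$~\cite[Cor.~1]{GKu}.

\begin{thm}\label{thm:relevant}
Let $S$ satisfy Assumption~\ref{ass}, let $0<\sigma\le1$, and put
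\[
L^*:=\sup_u\left\{R\big(S^{(M)}/\sigma\big)-R\big(e^{-u}S^{(M)}/\sigma\big)-\av u\right\}.
\]
For every $\delta>0$, the infimum over Nyquist-$M$ filters satisfies
\[
L^*\le\inf_H\overline L(H)\le L^*+\delta\ln(1/\sigma)+C(\delta,M).
\]
\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:relevant}.\end{IEEEproof}

The gap is $o(\ln(1/\sigma))$ as $\sigma\to0$, uniformly over all such signals.

\section{Examples}\label{sec:examples}
First let $X$ be Gaussian with zero mean and power spectral density (PSD) $S_X$. Then
\[
R\big(e^{\Lambda-u}\XM\big)=\frac12\sum_{k=0}^{M-1}\av{\ln(1+e^{2(\Lambda-u)}S_X(\theta_k))}.
\]
Let $s(\theta)=\max_kS_X(\theta_k)$ and $E=\{s>0\}$. Every cut has value at least $\frac12\av{\ln(1+e^{2\Lambda}s)}$, and the cut $u=\Lambda\one_E$ has value $\Lambda\av{\one_E}+O(1)$. Hence $\beta_X(\Lambda)/\Lambda\to\av{\one_E}$, in agreement with~\cite{GKo}. Take $M=2$, with $S_X$ positive exactly on $\pi/4\le|\theta|\le3\pi/4$. Then $d(X)=1/2$ and $\av{\one_E}=1/2$, so the smallest loss is $1/2$.

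Next let $X_t=\xi_tN_t$, where $\xi$ is a stationary, irreducible Markov chain on $\{0,1\}$ with equiprobable states. Here $I(X_0;X_{<0})\le\ln2$ and $d=1/2$. For $M=2$, Theorem~\ref{thm:closed} shows that a suitable filter reduces the loss from $1/2$ to zero. This input has the same dimension as the first one, and the same PSD as white Gaussian noise of equal power. Neither the dimension nor the PSD alone therefore determines the smallest loss.

Finally, let $\xi_t$ be one fair coin, constant in time. The evaluation of $\beta_X$ in Appendix~\ref{app:closed} does not use ergodicity, so $\beta_X(\Lambda)/\Lambda\to1$ for $M=2$. However, $Y$ vanishes with probability $1/2$, so $\overline d(Y)\le1/2$ for every filter. Thus ergodicity cannot be dropped from Theorem~\ref{thm:main}.

\section{Discussion and Outlook}\label{sec:discussion}
For an ergodic input at high resolution, the optimization over all filters reduces to an optimization over one real function $u$ of frequency. The value $(M-1)/M$ of~\cite{GKu} arises when the input has full dimension, so that the constant cut $u=\Lambda$ is optimal to first order.

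Several questions remain. The quantity $\beta_X$ involves information rates of the input, and we have evaluated it only for the classes above. The proof does not bound the lengths of the echoes. The resulting filter is causal and has a continuous frequency response, but we have not shown that its impulse response is absolutely summable. The constant $C(\delta,M)$ grows rapidly as $\delta\to0$, so Theorem~\ref{thm:relevant} is informative only at high SNR. We do not know whether the gap in~\eqref{eq:main} can be bounded in terms of $M$ alone.

\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
For $\|g\|\le1$ and any attenuation $u$, Lemma~\ref{lem:basic}(d,e) gives
\[
R(e^\Lambda g\XM)\le R(e^{\Lambda-u}g\XM)+\av u\le R(e^{\Lambda-u}\XM)+\av u.
\]
This is the upper bound in~\eqref{eq:main}.

For the lower bound, we first estimate the gain from adding an echo (Lemma~\ref{lem:echo}). A filter that no weak echo can improve yields an attenuation $u$. Its output nearly determines the input attenuated by $u$, and attenuating the output by $u$ costs nearly the full amount $\av u$ (Lemma~\ref{lem:dich}). We then find a $u$ for which the \emph{optimal} rate drops by nearly $\av u$ (Lemma~\ref{lem:step}), and iterate.

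\subsection{The Gain from an Echo}
In this subsection and the next, $Q$ has a finite alphabet and $(Q,U)$ is ergodic. Let $A$ be a scalar function of $Q$, put $W=A+N$, and let $(\tilde Q,\tilde U,\tilde A,\tilde N,\tilde W)$ be an independent copy of $(Q,U,A,N,W)$. Let $\F_t$ be generated by $Q_{\le t}$, $U$ and $W$. For a scalar function $B$ of $Q$, define
\begin{equation}\label{eq:Gamma}
\Gamma(B):=\hr(\tilde W+B|W,U,\tilde U)-\hr(\tilde W|\tilde U)=I(Q_0;\tilde W+B,\tilde U\,|\,\F_{-1}).
\end{equation}
The equality is Lemma~\ref{lem:id}. By Lemma~\ref{lem:basic}(c), $\Gamma$ is continuous in mean square.

\begin{lem}\label{lem:echo}
$\displaystyle\liminf_{T_0\to\infty}\frac1{T_0}\sum_{T=1}^{T_0}R(A+D^TB|U)\ge R(A|U)+\Gamma(B)$.
\end{lem}
\begin{IEEEproof}
Lemma~\ref{lem:basic}(c) is uniform in $T$, so we may assume that $B_0$ depends only on $Q_{-L}^L$. Fix $n$ and let $T>n+L$. For $|t|\le n$, the sample $B_{t-T}$ is a function of $Q_{<0}$. Hence $(Q_{<0},U,W+D^TB)$ determines
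\[
\zeta_T:=\big(Q_{-n}^{-1},\,U_{-n}^n,\,W_{-n}^n,\,(U_{T+t},W_{T+t}+B_t)_{|t|\le n}\big).
\]
Define $\tilde\zeta$ in the same way, with $(\tilde U_t,\tilde W_t)$ in place of $(U_{T+t},W_{T+t})$. Let $p(\cdot|\zeta)$ be a probability vector on the alphabet of $Q$, continuous in $\zeta$ and bounded away from zero. Then
\[
\Er(Q|U,W+D^TB)\le-\E\ln p(Q_0|\zeta_T).
\]
The process $(Q,U,N)$ is ergodic, being the product of an ergodic and an i.i.d.\ process. So the empirical distribution of the blocks $(U,W)_{T-n}^{T+n}$, $1\le T\le T_0$, converges weakly to their common law, almost surely. By bounded convergence, the Ces\`aro means of the right side tend to $-\E\ln p(Q_0|\tilde\zeta)$.

The infimum of this limit over $p$ is $\Ent(Q_0|\tilde\zeta)$, which decreases to $\Ent(Q_0|\F_{-1},\tilde U,\tilde W+B)$ as $n\to\infty$. Subtract from $\Er(Q|U)$, and apply Lemma~\ref{lem:id} and~\eqref{eq:Gamma}.
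\end{IEEEproof}

We also need the gain from a weak echo. Put $\rho_t:=\E[\tilde N_t|\tilde W,\tilde U]$. Conditional expectation is a contraction, so $\E(\sum c_t\rho_t)^2\le\sum c_t^2$ for all finite real sequences $c$. Thus $\rho$ has a PSD $J$, which we take to be even and Borel with $0\le J\le1$. Further put
\[
b_t:=\E[B_t|\F_0]-\E[B_t|\F_{-1}],\qquad
\Psi_B(\theta):=\E\Big|\sum_tb_te^{-\jmath t\theta}\Big|^2,\qquad \F_{-\infty}:=\bigcap_t\F_t.
\]
Expand $B_t-\E[B_t|\F_{-\infty}]$ into its orthogonal martingale differences. By stationarity, $\sum_t\E b_t^2\le P(B)$, and the autocovariance of this process at lag $s$ is $\sum_t\E[b_tb_{t+s}]$. Its PSD is therefore $\Psi_B$.

\begin{lem}\label{lem:weak}
$\liminf_{\kappa\to0}\kappa^{-2}\,\Gamma(\kappa B)\ge\frac12\av{J\Psi_B}$.
\end{lem}
\begin{IEEEproof}
Let the variables $a_t$ be bounded and $\F_0$-measurable with $\E[a_t|\F_{-1}]=0$, and let only finitely many be nonzero. Let $\phi_0$ be a bounded smooth function of finitely many samples of $(\tilde W,\tilde U)$, with bounded derivatives, and let $\phi_t$ be its shifts. Put
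\[
f_\kappa:=\kappa\sum_ta_t\,\phi_t(\tilde W+\kappa B,\tilde U).
\]
Let $\E^\perp$ refer to the law under which $Q_0$ and $(\tilde W+\kappa B,\tilde U)$ keep their conditional laws given $\F_{-1}$ but are conditionally independent. By~\eqref{eq:Gamma} and the Donsker--Varadhan inequality,
\[
\Gamma(\kappa B)\ge\E f_\kappa-\ln\E^\perp e^{f_\kappa}.
\]
We have $\E^\perp f_\kappa=0$ and $f_\kappa=O(\kappa)$ uniformly. Writing $\phi_t$ for $\phi_t(\tilde W,\tilde U)$, dominated convergence and the independence of the two copies give
\begin{align*}
\ln\E^\perp e^{f_\kappa}&=\frac{\kappa^2}2\sum_{s,t}\E[a_ta_s]\,\E[\phi_t\phi_s]+o(\kappa^2),\\
\E f_\kappa&=\kappa^2\sum_{s,t}\E[a_tB_s]\,\E[\partial\phi_t/\partial\tilde W_s]+o(\kappa^2)
=\kappa^2\sum_{s,t}\E[a_tb_s]\,\E[\phi_t\tilde N_s]+o(\kappa^2).
\end{align*}
The last step uses the assumptions on $a_t$ and Gaussian integration by parts.

Divide by $\kappa^2$ and let $\kappa\to0$. Then let $\phi_0\to\rho_0$ in mean square. By Bessel's inequality, $(\E[\phi_t\tilde N_s])_s$ converges in $\ell^2$ to $(\E[\rho_t\tilde N_s])_s=(\E[\rho_t\rho_s])_s$. The sequence $(\E[a_tb_s])_s$ lies in $\ell^2$. Therefore
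\[
\liminf_{\kappa\to0}\kappa^{-2}\Gamma(\kappa B)\ge[a,b]-\tfrac12[a,a],\qquad
[a,b]:=\sum_{s,t}\E[\rho_t\rho_s]\,\E[a_tb_s].
\]
Since $J\le1$, this bilinear form extends continuously in the norm $(\sum_t\E a_t^2)^{1/2}$. Admissible sequences $a$ approximate $b$ in this norm: keep finitely many $t$, and truncate $B_t$ in the definition of $b_t$. In the limit, the bound becomes $\frac12[b,b]=\frac12\av{J\Psi_B}$.
\end{IEEEproof}

\subsection{A Locally Optimal Filter}
\begin{lem}\label{lem:dich}
Let $S$ be an $m$-dimensional function of $Q$ with $P(S)\le me^{2\Lambda}$, where $\Lambda\ge0$. There are a row filter $r$ with $\|r\|\le1$ and an attenuation $u\le\Lambda$ such that
\begin{align}
R(e^{-u}S|U)&\le R(rS|U)+6m,\label{eq:d1}\\
R_u(rS|U)&\le R(rS|U)+2.\label{eq:d2}
\end{align}
\end{lem}
\begin{IEEEproof}
\emph{Choice of the filter.} Let $\mu$ be the trace of the spectral measure of $S$, of mass $P(S)$. Put $d\nu=d\theta/2\pi+d\mu/(me^{2\Lambda})$, so that $\nu$ has mass at most two. On the real Hilbert space of conjugate-symmetric row vectors in $L^2(\nu)$, consider
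\[
\Phi(r):=R(rS|U)-\|r\|_\nu^2.
\]
As $P(rS)\le me^{2\Lambda}\|r\|_\nu^2$, Lemma~\ref{lem:basic}(a,c) shows that $\Phi$ is continuous and bounded above. For any such function on a Hilbert space, the Borwein--Preiss principle~\cite[Thm.~2.6]{BP} provides points $r^\circ$ and $r^*$ such that $\Phi(r^\circ)>\sup\Phi-1$ and $r^\circ$ maximizes $\Phi(r)-\|r-r^*\|_\nu^2$.

Comparing $\Phi(r^\circ)$ with $\Phi(r^\circ/2)$ and using Lemma~\ref{lem:basic}(e) gives $\frac34\|r^\circ\|_\nu^2\le1+\ln2$. Hence $\av{|r^\circ|^2}<3$. Put $A=r^\circ S$ and use the notation of the previous subsection. Maximality and the parallelogram law give, for all $q$,
\[
R(A+qS|U)+R(A-qS|U)-2R(A|U)\le4\|q\|_\nu^2.
\]
Let $B$ be a component of $S$, and let $q$ be $\kappa e^{-\jmath T\theta}$ times the corresponding unit vector. Then $qS=\kappa D^TB$. Averaging over $T$ and applying Lemma~\ref{lem:echo} gives $\Gamma(\kappa B)+\Gamma(-\kappa B)\le8\kappa^2$. By Lemma~\ref{lem:weak}, $\av{J\Psi_B}\le8$. Define $u$ by
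\[
e^{-2u}:=\max\{J,e^{-2\Lambda}\}.
\]

\emph{The first inequality.} The $\sigma$-field $\F_{-\infty}$ is shift-invariant, and it lies between $\sigma(U,W)$ and $\F_{-1}$. Replacing $(U,W)$ by $\F_{-\infty}$ thus changes no entropy that is also conditioned on $Q_{<0}$. By Lemma~\ref{lem:id}, $R(e^{-u}S|U,W)=R(e^{-u}S|\F_{-\infty})$. Conditional expectation given $\F_{-\infty}$ commutes with the shift, and so with filters. Summing over the components $B$, Lemma~\ref{lem:basic}(a,b) yields
\begin{equation}\label{eq:d1a}
R(e^{-u}S|U)-R(A|U)\le R(e^{-u}S|U,W)\le\frac12\sum_B\av{(J+e^{-2\Lambda})\Psi_B}\le\frac{9m}2.
\end{equation}

\emph{The second inequality.} Let $G$ be an independent centered Gaussian process with PSD $e^{2u}-1$, and put $Z_\tau=\tilde W_1^n+\sqrt\tau\,G_1^n$. The score of $Z_\tau$ given $\tilde U$ is
\[
-\E[\tilde N_1^n|Z_\tau,\tilde U]=-\E[\rho_1^n|Z_\tau,\tilde U].
\]
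Its covariance matrix is therefore at most $\operatorname{Cov}(\rho_1^n)$. Integrating de Bruijn's identity over $0\le\tau\le1$ gives
\[
h(Z_1|\tilde U)-h(Z_0|\tilde U)\le\tfrac12\operatorname{tr}\big(\operatorname{Cov}(G_1^n)\operatorname{Cov}(\rho_1^n)\big).
\]
Divide by $n$ and let $n\to\infty$. Both PSDs are bounded, so Parseval's identity and Lemma~\ref{lem:basic}(e) give
\begin{equation}\label{eq:d2a}
R_u(A|U)-R(A|U)\le\tfrac12\av{(e^{2u}-1)J}\le\tfrac12.
\end{equation}

\emph{Normalization.} By Lemma~\ref{lem:basic}(c), we can replace $r^\circ$ by a bounded truncation $r'$, keeping $u$ fixed and losing at most $1/2$ in the outer inequalities of~\eqref{eq:d1a} and~\eqref{eq:d2a}. Put $w=\ln\max\{1,|r'|\}$ and $r=e^{-w}r'$. Then $\|r\|\le1$, and $\av w\le\frac12\ln(1+\av{|r'|^2})<1$. Lemma~\ref{lem:basic}(d,e) gives $R(rS|U)\ge R(r'S|U)-1$ and $R_u(rS|U)\le R_u(r'S|U)$. This proves~\eqref{eq:d1} and~\eqref{eq:d2}.
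\end{IEEEproof}

\subsection{An Attenuation That Is Costly for Every Filter}
From now on, $S$ is an $M$-dimensional function of an ergodic finite-alphabet process $Q$, with $P(S)\le Me^{2\Lambda}$. Put
\[
V(u):=\sup_{\|g\|\le1}R(e^{-u}gS).
\]

\begin{lem}\label{lem:step}
For every $\delta>0$ there is a constant $C$, depending only on $\delta$ and $M$, such that some attenuation $u$ satisfies
\[
R(e^{-u}S)\le V(0)+\delta\Lambda+C\qquad\text{and}\qquad V(u)+\av u\le V(0)+\delta\Lambda+C.
\]
\end{lem}
\begin{IEEEproof}
Fix an integer $K$ with $\sqrt{5/K}\le\delta$. In this proof, $C$ denotes constants depending only on $K$ and $M$, and subscripts on $g$ label row filters.

\emph{Step 1: Copies.} For every $k$ there is an ergodic process $Q^*=(Q^1,\dots,Q^k)$ whose coordinates have the law of $Q$ and whose entropy rate is $k\Er(Q)$. Indeed, decompose the law of $k$ independent copies into ergodic components. Almost every component has the right marginals, since $Q$ is ergodic. The entropy rates of the components are at most $k\Er(Q)$ and average to this value, so almost every component will do.

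For a function $A$ of $Q$, let $A^*=(A^1,\dots,A^k)$ be its copies. Then
\begin{equation}\label{eq:add}
R(A^*)=kR(A).
\end{equation}
Here ``$\le$'' is Lemma~\ref{lem:basic}(b), and ``$\ge$'' follows from Lemma~\ref{lem:id} and $\Er(Q^*|A^*+N)\le k\Er(Q|A+N)$. Put $W=A+N$ and $W^*=A^*+N$, with independent noise in each copy. Lemmas~\ref{lem:id} and~\ref{lem:basic}(b) then give, for every function $B$ of $Q$,
\begin{equation}\label{eq:addc}
\Er(Q^*|W^*)=k\Er(Q|W),\qquad R(B^*|W^*)=kR(B|W).
\end{equation}

\emph{Step 2: An attenuation for each good filter.} We will construct filters $g_1,\dots,g_{K+1}$ with
\begin{equation}\label{eq:good}
\|g_n\|\le n,\qquad V(0)-n\le R(g_nS)\le V(0)+\ln n.
\end{equation}
The last inequality follows from the first. The filter $g_1$ exists by the definition of $V(0)$.

Given $g_n$, put $W_n=g_nS+N$ and take $k=K^n$ copies. The process $(Q^*,W_n^*)$ is ergodic. Apply Lemma~\ref{lem:dich} to $S^*$ with $U=W_n^*$. We obtain an attenuation $u_n\le\Lambda$ and a scalar process
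\[
\Xi_n=rS^*=\sum_{i=1}^kr_iS^i,\qquad\|r\|\le1.
\]
We claim that, for every symmetric Borel set $E$ of frequencies,
\begin{align}
R(e^{-u_n}S|W_n)&\le\Lambda/K^n+C,\label{eq:s1}\\
R(\one_E\Xi_n|W_n^*)&\ge\av{u_n\one_E}-2,\label{eq:s2}\\
R_{u_n}(g_nS)&\le V(0)+C.\label{eq:s3}
\end{align}

Inequality~\eqref{eq:s1} follows from~\eqref{eq:d1},~\eqref{eq:addc} and $R(\Xi_n)\le\frac12\ln(1+kMe^{2\Lambda})$.

For~\eqref{eq:s2}, put $v=u_n\one_E$. The row filter $(\one_E,\one_{E^c})$ has norm one and maps $(\one_E\Xi_n,e^{-v}\Xi_n)$ to $\Xi_n$. By~\eqref{eq:d2} and Lemma~\ref{lem:basic}(b,d,e),
\[
R(e^{-v}\Xi_n|U)+\av v\le R_{u_n}(\Xi_n|U)\le R(\Xi_n|U)+2\le R(\one_E\Xi_n|U)+R(e^{-v}\Xi_n|U)+2.
\]

For~\eqref{eq:s3}, let $Z=\tilde A+\tilde N$ be a copy of $W_n=g_nS+N$ that is independent of $(Q^*,U)$. Let $U^{[i]}$ consist of $U$ and all $Q^j$ with $j\ne i$. The chain rule for entropy rates and~\eqref{eq:addc} give
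\[
\Er(Q^i|U^{[i]})=\Er(Q^*|U)-\Er((Q^j)_{j\ne i}|U)\ge\Er(Q|W_n)=\tfrac1k\Er(Q^*|U).
\]
Also, $\Er(Q^*|U,Z+\Xi_n)\ge\sum_i\Er(Q^i|U^{[i]},Z+r_iS^i)$, since conditioning reduces entropy. Using Lemma~\ref{lem:id} on both sides, we obtain
\[
\hr(Z+\Xi_n|U)-\hr(Z)\le\sum_i\big[\hr(Z+r_iS^i|U^{[i]})-\hr(Z)\big]\le\sum_i\big[\hr(Z+r_iS^i|W_n^i)-\hr(Z)\big].
\]
Each term of the last sum is a gain of the form~\eqref{eq:Gamma}, with $A=g_nS$ and no side information. By Lemma~\ref{lem:echo} and~\eqref{eq:good}, it is at most
\[
\sup_TR\big((g_n+D^Tr_i)S\big)-R(g_nS)\le\ln(n+1)+n.
\]
Hence $\hr(Z+\Xi_n|U)\le\hr(Z)+C$.

Now let $G$ be an independent centered Gaussian process with PSD $e^{2u_n}-1$. For independent random vectors, data processing gives $I(c;a+b+c)\le I(c;a+c)$, that is, $h(a+b+c)-h(a+b)\le h(a+c)-h(a)$. Apply this conditionally on $U$ to blocks of $a=\Xi_n+\tilde N$, $b=\tilde A$ and $c=G$. With~\eqref{eq:d2},
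\[
\hr(Z+G)\le\hr(Z+\Xi_n+G|U)\le\hr(Z+\Xi_n|U)+R_{u_n}(\Xi_n|U)-R(\Xi_n|U)\le\hr(Z)+C.
\]
This says that $R_{u_n}(g_nS)\le R(g_nS)+C$, and~\eqref{eq:s3} follows.

\emph{Step 3: The next filter.} Let $n\le K$, and keep the $K^n$ copies used for $\Xi_n$. Choose $g'$ with $\|g'\|\le1$ and $R(e^{-u_n}g'S)>V(u_n)-1$. Put $g_{n+1}=g_n+D^Tg'$ and $E_j=\{u_n\ge j\Lambda/K\}$. By Lemma~\ref{lem:delay}, for large $T$ we have $R(g_{n+1}S)\ge R(g_nS)-1$ and
\begin{align}
R(e^{-u_n}g_{n+1}S)&\ge V(u_n)-1,\label{eq:n1}\\
R\big((g_{n+1}S)^*,\one_{E_j}\Xi_n\big)&\ge R\big((g_nS)^*,\one_{E_j}\Xi_n\big)-1\qquad(1\le j\le K).\label{eq:n2}
\end{align}
So~\eqref{eq:good} holds for $n+1$, and Step~2 defines $u_{n+1}$.

Put $U'=(g_{n+1}S)^*+N$, still with $K^n$ copies, and let $E=E_j$. Expand both sides of~\eqref{eq:n2} by the chain rule. Then~\eqref{eq:add},~\eqref{eq:good} and~\eqref{eq:s2} give
\[
R(\one_E\Xi_n|U')\ge\av{u_n\one_E}-C.
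\]
On the other hand, Lemma~\ref{lem:basic}(d,e),~\eqref{eq:addc} and~\eqref{eq:s1} give
\begin{align*}
R(\one_E\Xi_n|U')&\le\av{u_{n+1}\one_E}+R(e^{-u_{n+1}}S^*|U')\\
&=\av{u_{n+1}\one_E}+K^nR(e^{-u_{n+1}}S|W_{n+1})\le\av{u_{n+1}\one_E}+\Lambda/K+C.
\end{align*}
Thus $\av{(u_n-u_{n+1})\one_{E_j}}\le\Lambda/K+C$ for every $j$. The function $(\Lambda/K)\sum_j\one_{E_j}$ is within $\Lambda/K$ of $u_n$, and $|u_n-u_{n+1}|\le\Lambda$. Therefore
\begin{equation}\label{eq:incr}
\av{(u_n-u_{n+1})u_n}\le2\Lambda^2/K+C\Lambda.
\end{equation}

\emph{Step 4: Two consecutive attenuations are close.} Sum the identity
\[
(u_{n+1}-u_n)^2=u_{n+1}^2-u_n^2+2(u_n-u_{n+1})u_n
\]
over $1\le n\le K$. By~\eqref{eq:incr}, $\sum_n\av{(u_{n+1}-u_n)^2}\le5\Lambda^2+C\Lambda$. So some $n\le K$ satisfies
\[
\av{|u_{n+1}-u_n|}\le\sqrt{5\Lambda^2/K+C\Lambda}\le\delta\Lambda+C.
\]
Take $u=u_n$. From~\eqref{eq:n1}, Lemma~\ref{lem:basic}(e) and~\eqref{eq:s3},
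\[
V(u)+\av u\le R_{u_n}(g_{n+1}S)+1\le R_{u_{n+1}}(g_{n+1}S)+\delta\Lambda+C\le V(0)+\delta\Lambda+C.
\]
Finally, $R(e^{-u}S)\le R(g_nS)+R(e^{-u}S|W_n)\le V(0)+\Lambda/K+C$ by~\eqref{eq:s1}, and $1/K\le\delta$.
\end{IEEEproof}

\subsection{The Lower Bound in Part (a)}
Suppose first that $\XM$ is ergodic, and fix $\Lambda$. Quantize $X$ towards zero with finitely many levels. If the mean-square error is small enough, then by Lemma~\ref{lem:basic}(c) both $\beta_X(\Lambda)$ and the supremum in~\eqref{eq:main} change by at most one. We may thus assume that $S=e^\Lambda\XM$ has a finite alphabet.

Let $L=\lceil2/\delta\rceil$ and $\delta'=\delta/(2L+2)$. Put $\epsilon=\delta'\Lambda+C$, with the constant that Lemma~\ref{lem:step} provides for $\delta'$. Start from $v_0=0$. Apply that lemma to $e^{-v_j}S$ to get an attenuation $u_j$, and put $v_{j+1}=v_j+u_j$. Then
\[
R(e^{-v_{j+1}}S)\le V(v_j)+\epsilon,\qquad V(v_{j+1})+\av{u_j}\le V(v_j)+\epsilon.
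\]
The second inequality telescopes to $V(v_j)+\av{v_j}\le V(0)+j\epsilon$. Since $V(v_L)\ge0$, some $j<L$ has $\av{u_j}\le V(0)/L+\epsilon$. For this $j$,
\[
\beta_X(\Lambda)\le R(e^{-v_{j+1}}S)+\av{v_{j+1}}\le V(v_j)+\av{v_j}+\av{u_j}+\epsilon\le V(0)+\frac{V(0)}L+(L+1)\epsilon.
\]
As $V(0)\le\Lambda+\frac12\ln(1+M)$, the right side is at most $V(0)+\delta\Lambda+C(\delta,M)$.

In general, the law of $X$ is the uniform mixture of $p\le M$ laws that are ergodic for the shift by $M$ and are shifts of each other. The index of the component has entropy at most $\ln M$, so every rate $R$ is the average of its values on the components. The power of $\XM$ is the same on each component. So is $R(e^{\Lambda-u}\XM)$, because $e^{-u}$ acts on the unblocked process as the scalar filter $e^{-u(M\theta)}$, which commutes with the unit shift.

Each component therefore has the min-cut bound $\beta_X(\Lambda)$, and the case already proved gives a nearly optimal filter for it. Add these $p$ filters one at a time with long delays. By Lemma~\ref{lem:delay}, the sum is within $M$ nats of each summand on the corresponding component. Dividing the sum by $p$ restores $\|g\|\le1$ and costs at most $\ln M$. This proves (a).

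\subsection{Part (b)}
Write $V_\Lambda$ for the supremum in~\eqref{eq:main}. By Lusin's and Fej\'er's theorems, a filter of norm at most one is a limit of trigonometric polynomials of norm at most one, in $L^2$ of any given finite symmetric measure. Hence, for each integer $j\ge1$, there is an FIR row filter $f_j$ with $\|f_j\|\le1$ and $R(e^jf_j\XM)\ge V_j-1$.

Let $g^{(0)}$ be the polyphase vector of $H_0$, let $c=\min\{1,\eta/(2\sqrt M)\}$, and put
\[
g^{(j)}=g^{(j-1)}+cj^{-2}D^{T_j}f_j.
\]
By Lemma~\ref{lem:delay}, we can take $T_j$ so large that $D^{T_j}f_j$ is causal and
\begin{align*}
R(e^jg^{(j)}\XM)&\ge R(cj^{-2}e^jf_j\XM)-1\ge V_j-2-\ln(j^2/c),\\
R(e^ig^{(j)}\XM)&\ge R(e^ig^{(j-1)}\XM)-2^{-j}\qquad(1\le i<j).
\end{align*}
The series converges uniformly. By~\eqref{eq:poly}, the added terms form a causal filter $H_1$ with continuous response and $\|H_1\|\le\eta$. By Lemma~\ref{lem:basic}(c), the output for $H_0+H_1$ satisfies $R(e^jY)\ge V_j-3-\ln(j^2/c)$ for every $j$.

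Now $R(e^\Lambda Y)$ is nondecreasing in $\Lambda$, and $V_\Lambda\le V_{\lfloor\Lambda\rfloor}+1$. With (a), this gives $R(e^\Lambda Y)\ge\beta_X(\Lambda)-o(\Lambda)$. After scaling the filter, (a) also gives $R(e^\Lambda Y)\le\beta_X(\Lambda)+O(1)$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:closed}}\label{app:closed}
Scale $X$ so that $P(X)\le1$. Put $I_0=I(X_0;X_{<0})$ and $i(s)=I(X_0;e^sX_0+N_0)$. Lemma~\ref{lem:basic}(f), applied to an i.i.d.\ process, gives $i(s)=d\cdot s+o(s)$ as $s\to\infty$.

We use the decision-feedback bound of Shamai, Ozarow and Wyner~\cite{SOW}, adapted to inputs with memory. Let $F$ be causal with an absolutely summable impulse response and leading tap $e^s$. Conditioning each sample of $FX+N$ on the past of $X$ and $N$ gives
\begin{equation}\label{eq:sow}
R(FX)\ge h(e^sX_0+N_0|X_{<0})-h(N_0)\ge i(s)-I_0.
\end{equation}

\emph{(a)} By~\eqref{eq:sow} and subadditivity, $i(\Lambda)-I_0\le R(e^\Lambda X)\le i(\Lambda)$. Thus $d(X)=d$. For $H=1$, the process $Y$ has the same marginal as $X$, and $I(Y_0;Y_{<0})\le I_0$. So $d(Y)=d$ as well.

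\emph{(b)} The cuts $u=0$ and $u=\Lambda$ give $\beta_X(\Lambda)\le\min\{1,Md\}\Lambda+o(\Lambda)$. For the reverse bound, bounded approximation and Lemma~\ref{lem:basic}(c) allow us to consider only trigonometric polynomials $u(\theta)=c_0+\sum_{t\ge1}c_t\cos t\theta\ge0$. The filter
\[
F(\theta)=\exp\Big(\Lambda-c_0-\sum_{t\ge1}c_te^{-\jmath tM\theta}\Big)
\]
is causal and absolutely summable. It has modulus $e^{\Lambda-u(M\theta)}$ and leading tap $e^{\Lambda-\av u}$. By Lemma~\ref{lem:basic}(d), $R$ does not depend on the phase of a scalar filter. Hence~\eqref{eq:sow} gives
\[
R(e^{\Lambda-u}\XM)=MR(FX)\ge Mi(\Lambda-\av u)-MI_0.
\]
We have $i\ge0$, and $i(s)\ge d\cdot s-o(\Lambda)$ uniformly for $0\le s\le\Lambda$. Therefore
\[
\beta_X(\Lambda)\ge\inf_{s\le\Lambda}\{Mi(s)+\Lambda-s\}-MI_0\ge\min\{1,Md\}\Lambda-o(\Lambda).
\]
Corollary~\ref{cor:dim} now gives (b).

\emph{(c)} For a scalar process $A$ and a symmetric Borel set $E$, Lemma~\ref{lem:basic}(e) with $u=\Lambda\one_E$ gives
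\begin{equation}\label{eq:band}
R(e^\Lambda\one_EA)\le\Lambda\av{\one_E}+O(1).
\end{equation}
Thus $\overline d(Y)\le\av{\one_{\{g\ne0\}}}$.

Conversely, fix $\varepsilon>0$. Let $E_l$ be the set of frequencies at which $l$ is the first index with $|g_l|\ge\varepsilon$, and let $X^{[l]}$ be the $l$-th component of $\XM$. On $E_l$, the equation $Y=g\XM$ can be solved for $X^{[l]}$ with bounded coefficients. So a filter recovers $\XM$ from $Y$ and the $M$ processes $\one_{E_l^c}X^{[l]}$. Lemma~\ref{lem:basic}(b,d,e) and~\eqref{eq:band} give
\[
M\Lambda+o(\Lambda)=R(e^\Lambda\XM)\le R(e^\Lambda Y)+\Lambda\sum_l\big(1-\av{\one_{E_l}}\big)+O(1).
\]
Hence $\underline d(Y)\ge\sum_l\av{\one_{E_l}}$, which tends to $\av{\one_{\{g\ne0\}}}$ as $\varepsilon\to0$.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:relevant}}\label{app:relevant}
Put $\Lambda=\ln(1/\sigma)$. Then $\overline I(S^{(M)};\XM)=R(e^\Lambda S^{(M)})$ and $L^*=R(e^\Lambda S^{(M)})-\beta_S(\Lambda)$.

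If $|g|\equiv1$, then $Y/\sigma$ is the sum of $A=e^\Lambda gS^{(M)}$ and independent white Gaussian noise of unit variance. So $I(S;Y_1^n)/n\to R(A)$. The Gaussian maximum-entropy bound and martingale convergence give
\[
I(S;Y_1^n|S_1^{nM})\le\frac12\sum_{t=1}^n\E\big|A_t-\E[A_t|S_1^{nM}]\big|^2=o(n).
\]
Therefore $\overline I(S^{(M)};Y)=R(A)$.

Any $g$ with $\|g\|\le1$ equals $|g|\,g'$ for a filter $g'$ with $|g'|\equiv1$. By Lemma~\ref{lem:basic}(d), the supremum in~\eqref{eq:main} does not change when it is restricted to Nyquist-$M$ filters. The claim follows from Theorem~\ref{thm:main}(a) applied to $S$.\hfill$\blacksquare$

\section{Auxiliary Results}
\subsection{Proof of Lemma~\ref{lem:id}}\label{app:id}
Put $W=A+Z$. Then
\[
h(W_1^n|U)-h(Z_1^n|U)=I(Q;W_1^n|U)=I(Q_1^n;W_1^n|U)+I(Q;W_1^n|Q_1^n,U).
\]
Since $Z'$ is conditionally independent of $Q$ given $U$, the last term is at most
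\[
I\big(Q;(A+N)_1^n\,\big|\,Q_1^n,U,Z'\big)\le\frac12\sum_{t=1}^n\E\big|A_t-\E[A_t|Q_1^n]\big|^2.
\]
This is $o(n)$ by stationarity and martingale convergence. Moreover,
\[
\Ent(Q_1^n|W_1^n,U)=\sum_{t=1}^n\Ent(Q_0|Q_{1-t}^{-1},W_{1-t}^{n-t},U).
\]
The summands are bounded, and they converge to $\Ent(Q_0|Q_{<0},W,U)$ as $\min\{t,n-t\}\to\infty$. Divide by $n$ and let $n\to\infty$.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}
Part (a) follows from the Gaussian maximum-entropy bound and the fact that conditioning reduces entropy.

For (c), put $t=\varepsilon/(1+\varepsilon)$ and split the noise as $\sqrt{1-t}\,N'+\sqrt t\,N''$. Observing $B+\sqrt{1-t}\,N'$ and $A-B+\sqrt t\,N''$ separately gives at least as much information as observing their sum. Also, $\hr(B+\sqrt{1-t}\,N'|U)\le\hr(B+N|U)$. Hence
\[
R(A|U)\le R(B|U)-\frac m2\ln(1-t)+\frac{\varepsilon^2}{2t}\le R(B|U)+(m+1)\varepsilon,
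\]
and the roles of $A$ and $B$ can be exchanged.

For (b), put $W=A+N$ and $W'=B+N'$, with independent noises. Then
\[
h(W_1^n,{W'}_1^n|U)=h(W_1^n|U)+\sum_{t=1}^nh(W'_0|{W'}_{1-t}^{-1},W_{1-t}^{n-t},U).
\]
The summands lie between $h(N'_0)$ and $h(W'_0)$. Mutual information is continuous along increasing $\sigma$-fields, so they converge to $h(W'_0|W'_{<0},W,U)=\hr(W'|W,U)$ as $\min\{t,n-t\}\to\infty$. This gives the equality, and the inequality holds because conditioning reduces entropy.

By (c), it suffices to prove (d) and the identity in (e) when $A=Q$ has a finite alphabet. For (d), add independent Gaussian noise with PSD matrix $\mathrm{Id}-FF^*$ to $F(A+N)$. The result is $FA$ plus white Gaussian noise, so Lemma~\ref{lem:id} and data processing give the claim.

For (e), note that $e^uN$ has the law of $N$ plus an independent Gaussian process with PSD $e^{2u}-1$. The processes $A+e^uN$ and $e^{-u}A+N$ determine each other. Applying Lemma~\ref{lem:id} to both gives
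\[
\hr(A+e^uN|U)-\hr(e^uN)=R(e^{-u}A|U).
\]
The Kolmogorov--Szeg\H{o} formula gives $\hr(e^uN)=\hr(N)+\av u$, which proves the identity. Increasing $u$ amounts to adding independent noise, so $R_u$ is nondecreasing. With (d), we get $R_u\le R_{\max\{u,v\}}\le R_v+\av{|u-v|}$. The last assertion is $R_0(cA|U)\le R_{\ln c}(cA|U)$.

For (f), put $Q=\lfloor A\rfloor$. By (c), $|R(A)-R(Q)|\le2$. Since $Q=\lfloor Q+N\rfloor-\lfloor N\rfloor$, we also have $0\le\Er(Q)-R(Q)\le\Ent(\lfloor N_0\rfloor)$.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:delay}}\label{app:delay}
By Lemma~\ref{lem:basic}(c), we may assume that $Q=(A,B)$ has a finite alphabet. If $T>n$, then $Q_{<0}$ determines the samples $B_{t-T}$ with $|t|\le n$. Hence
\[
\Er(Q|A+D^TB+N)\le\Ent\big(Q_0|Q_{<0},(A+N)_{-n}^n\big).
\]
The right side tends to $\Er(Q|A+N)$ as $n\to\infty$. For $T<-n$, the same argument applies with $Q_{>0}$ in place of $Q_{<0}$. Lemma~\ref{lem:id} now gives the bound $R(A)$. The bound $R(B)$ follows from $R(A+D^TB)=R(B+D^{-T}A)$.\hfill$\blacksquare$

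\end{document}
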